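# Privacy Amplification by Iteration on Nonsmooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy gradient descent on smooth convex losses forgets its past. This property, known as privacy amplification by iteration, underlies last-iterate privacy guarantees and optimal mixing bounds for the Langevin algorithm. For nonsmooth convex losses, the best known divergence bound does not decay with the number of steps, and it was not known whether this reflects the algorithm or its analysis.

We show that the answer depends on the ratio $\kappa=L/\sigma$ of the Lipschitz constant to the noise level. If $\kappa<1$, amplification holds, and on a domain of diameter $D$ the algorithm forgets its starting point in the same order of time as in the smooth case. If $\kappa$ exceeds an absolute constant, amplification fails: an unconstrained run can retain nearly all of the leakage of its first step for arbitrarily long. With step size $\eta$, we determine the worst-case forgetting time to be $(D/\eta L)^{(1+o(1))\kappa^2}$ as $\kappa$ and $D/\eta L$ grow. Both directions build on the stability analysis of Bassily, Feldman, Guzmán and Talwar (2020).

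## 1 Introduction

Differentially private learning relies heavily on noisy stochastic gradient descent,
$$x_{t+1}=\mathsf{Proj}_{\mathcal X}\big(x_t-\eta(\nabla f_t(x_t)+\sigma\xi_t)\big),\qquad \xi_t\sim\mathcal N(0,I_d),\tag{1}$$
where $f_t$ is the average loss on the $t$-th batch. Usually only the last iterate is released, so it matters how much that iterate reveals about earlier steps.

Feldman et al. (2018) proved that on smooth convex losses, the influence of one step decays as $1/\sqrt T$ in total variation over the next $T$ steps. Altschuler and Talwar (2022, 2023) showed that on a domain of diameter $D$, the starting point is forgotten in $O(D^2/\eta^2\sigma^2)$ steps. They deduced that the privacy loss stops growing, and they determined the mixing time of the Langevin algorithm. These arguments need nonexpansive gradient steps, which excludes losses such as the hinge loss.

Bassily et al. (2020) found a substitute for nonexpansiveness: a subgradient step on a convex $L$-Lipschitz loss increases *squared* distances by at most $4\eta^2L^2$. Bravo et al. (2025) combined this inequality with the method of Feldman et al. and optimized the method exactly. Write
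$$\kappa=\frac L\sigma,\qquad \Delta=\frac D{\eta\sigma},\qquad \Lambda=\frac{D}{\eta L}.$$
For two runs with different starting points, their bound gives
$$\mathrm{KL}(x_T\,\|\,x_T')\le\frac{\Delta^2}{2T}+2\kappa^2\sum_{t=1}^T\frac1t.\tag{2}$$
The second term grows with $T$, and the resulting privacy bound gives no amplification even as the sample size tends to infinity. They identify this as an inherent limit of the method. Whether the algorithm itself enjoys amplification, and at what rate, remained open.

### 1.1 Our Results

Define the *forgetting time* $\tau$ as the least $T$ such that $\mathrm{TV}(x_T,x_T')\le1/2$ for every dimension, every convex domain of diameter at most $D$, every sequence of convex $L$-Lipschitz losses, and every pair of starting points. Table 1 lists our bounds.

| Regime | Implied by (2) | Upper bound (Theorem 3.2) | Lower bound |
|---|---|---|---|
| $\kappa<1$ | $O(\Delta^{2+4\kappa^2})$ | $O(\Delta^2/(1-\kappa^2))$ | $\Omega(\Delta^2)$ |
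| $\kappa=1$ | $O(\Delta^6)$ | $O(\Delta^2\log 2\Delta)$ | $\Omega(\Delta^2)$ |
| $\kappa>1$ | $O_\kappa(\Delta^{2+4\kappa^2})$ | $O\big(\frac{\kappa^2}{\kappa^2-1}(7\Lambda)^{1+\kappa^2}\big)$ | $\Lambda^{(1-\varepsilon)\kappa^2}$ if $\kappa,\Lambda\ge K(\varepsilon)$ (Theorem 4.1) |

*Table 1: The forgetting time for $\Delta,\Lambda\ge1$. The bound $\Omega(\Delta^2)$ is known from the smooth case (Altschuler and Talwar, 2023).*

For fixed $\kappa<1$, nonsmoothness costs only a constant factor. For large $\kappa$, the bounds agree in the leading constant of the exponent:
$$\log\tau=(1+o(1))\,\frac{L^2}{\sigma^2}\,\log\frac D{\eta L}\qquad\text{as }\min\{\kappa,\Lambda\}\to\infty.$$

The analysis has three further consequences.

- **A threshold for amplification.** For $\kappa<1$ and any domain, the influence of one step decays as $T^{-(1-\kappa^2)/2}$. For $\kappa$ above an absolute constant and no constraint, it need not decay at all.
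- **Convergent privacy loss.** For $\sigma\ge2L$, noisy gradient descent on $n$ examples is $(\alpha,\beta)$-differentially private with $\alpha=O\big(LD\log(1/\beta)/(n\eta\sigma^2)\big)$, however long it runs.
- **Mixing of the Langevin algorithm.** The mixing time $O(D^2/\eta)$ of the smooth case holds for nonsmooth convex potentials whenever $\eta L^2$ is at most a constant below $2$.

Our main lower bound uses a different loss at each step, as in Feldman et al. (2018) and in (2). The upper bounds also cover a fixed loss and randomly sampled batches.

### 1.2 Overview of Techniques

- **Upper bounds.** We couple two runs by reflecting the noise. The additive growth of squared distance then acts like $\kappa^2$ extra dimensions, so the distance behaves at worst like the norm of a random walk in dimension $1+\kappa^2$. Such a walk is recurrent exactly when $\kappa\le1$. The heat kernel in that dimension makes the comparison exact at every step.

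- **Lower bounds.** In the instability example of Bassily et al. (2020), a tiny drift triggers a sequence of orthogonal subgradient steps. We use such steps to write copies of one bit. A copy of age $s$ has signal-to-noise ratio $\kappa^2/s$, so the last $M$ copies together have ratio $\kappa^2\log M$. Their norm is $\eta L\sqrt M$, so $M\approx\Lambda^2$ copies fit in the domain. If each new copy is a weighted vote of the old ones, a vote errs with probability about $\exp(-\frac12\kappa^2\log M)=\Lambda^{-\kappa^2}$. The work lies in implementing this with convex Lipschitz losses while noise accumulates in every coordinate.

### 1.3 Other Related Work

One can avoid nonsmoothness by smoothing the loss, but this changes the algorithm (Feldman et al., 2018). Chien and Li (2024) prove convergent privacy bounds for Hölder continuous gradients. Asoodeh and Diaz (2023) dispense with convexity, at a cost exponential in the squared diameter. Lehec (2023) uses monotonicity of the subgradient to bound the discretization error of nonsmooth Langevin algorithms.

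Annamalai (2024) rules out last-iterate amplification for *nonconvex* losses. Storing information in the iterate is also a feature of the noiseless convex lower bounds of Koren et al. (2022).

Reflection coupling goes back to Lindvall and Rogers (1986); see Eberle and Majka (2019) for its use with Gaussian steps. Chains whose drift is inversely proportional to their position were studied by Lamperti (1960). The resolvent estimate in Lemma 4.4 follows Davies and Simon (2006).

## 2 Notation and Preliminaries

The domain $\mathcal X\subseteq\mathbb R^d$ is closed and convex. Losses are convex and Lipschitz on $\mathbb R^d$, and $\nabla f$ is a fixed measurable choice of subgradient. The losses are fixed in advance. For random batches, our upper bounds apply after conditioning on the batches. We write $\varphi$ for the standard Gaussian density and $r_+=\max\{r,0\}$.

**Normalization.** Measuring lengths in units of $\eta\sigma$ turns (1) into
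$$x_{t+1}=\mathsf{Proj}_{\mathcal X}(x_t-\nabla f_t(x_t)+\xi_t),\tag{3}$$
with $\kappa$-Lipschitz losses and diameter $\Delta=\kappa\Lambda$. Sections 3 and 4 use these units.

**Contraction.** If a Markov kernel sends any two points to laws within total variation $1-p$, it multiplies the total variation between any two laws by at most $1-p$. In particular, $j\tau$ steps multiply total variation by at most $2^{-j}$.

**Lemma 2.1** (Bassily et al., 2020). *If $f$ is convex and $\kappa$-Lipschitz, then*
$$\|(x-\nabla f(x))-(x'-\nabla f(x'))\|^2\le\|x-x'\|^2+4\kappa^2.$$

This follows by expanding the square, since $\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge0$.

**Reflection coupling.** Let $\|u-u'\|=2w$ and draw $Y\sim\mathcal N(u,I)$. With probability $\min\{1,\varphi(Y-u')/\varphi(Y-u)\}$ set $Y'=Y$. Otherwise let $Y'$ be the mirror image of $Y$ in the bisector of $u$ and $u'$. Then $Y'\sim\mathcal N(u',I)$. The half-distance $\|Y-Y'\|/2$ is at most $|w+g|$ for a standard Gaussian $g$, and on $(0,\infty)$ it has density $r\mapsto\varphi(r-w)-\varphi(r+w)$. Finally, since $(w+r)^2/2\le w^2+r^2$,
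$$\mathbb P[Y=Y']=2\int_0^\infty\varphi(w+r)\,dr\ge 2^{-1/2}e^{-w^2}.\tag{4}$$

## 3 Upper Bounds on the Forgetting Time

### 3.1 The Basic Lemma

Couple two runs of (3) by applying the reflection coupling before each projection. Let $z_t=\|x_t-x_t'\|/2$, and let $t_*$ be the first time at which $z_t=0$. The runs agree from then on. Define
$$\gamma=\frac{1+\kappa^2}2,\qquad H_s(z)=s^{-\gamma}e^{-z^2/(2s)},\qquad F_n=\sum_{j=0}^{n-1}H_{j+1/2}.$$

**Lemma 3.1.** *For every integer $n\ge0$,*
$$\mathbb E\sum_{t<t_*}H_{n+1/2}(z_t)\le2^{\gamma+1/2}e^{\kappa^2}+F_n(0)-F_n(z_0).$$

*Proof.* Condition on the past at a time $t<t_*$. By Lemma 2.1, the half-distance $w$ after the gradient step satisfies $w^2\le z_t^2+\kappa^2$. Projection is nonexpansive, so $z_{t+1}\le|w+g|$. A Gaussian integral gives, for every $s>0$,
$$\mathbb E H_s(z_{t+1})\ge s^{-\gamma}\sqrt{\frac s{s+1}}\,\exp\Big(-\frac{z_t^2+\kappa^2}{2(s+1)}\Big)\ge H_{s+1}(z_t),$$
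where we used $e^{-1/(s+1)}\ge s/(s+1)$. Hence
$$\mathbb E F_n(z_{t+1})\ge F_n(z_t)-H_{1/2}(z_t)+H_{n+1/2}(z_t).$$
Sum over $t<\min\{t_*,T\}$, use $F_n\le F_n(0)$, and let $T\to\infty$. This yields
$$\mathbb E\sum_{t<t_*}H_{n+1/2}(z_t)\le F_n(0)-F_n(z_0)+\mathbb E\sum_{t<t_*}H_{1/2}(z_t).$$
By (4), $H_{1/2}(z_t)=2^\gamma e^{-z_t^2}$ is at most $2^{\gamma+1/2}e^{\kappa^2}$ times the conditional probability that $t_*=t+1$. These probabilities have expected sum at most one. ∎

### 3.2 Upper Bounds on Bounded Domains

**Theorem 3.2.** *Let $\Delta,\Lambda\ge1$. With absolute implied constants,*
$$\tau=\begin{cases}O\big(\Delta^2/(1-\kappa^2)\big)&\kappa<1,\\ O(\Delta^2\log2\Delta)&\kappa=1,\\ O\big(\tfrac{\kappa^2}{\kappa^2-1}(7\Lambda)^{1+\kappa^2}\big)&\kappa>1.\end{cases}$$

*Proof.* We have $z_t\le\Delta/2$. For any odd $m=2n+1$, Lemma 3.1 therefore gives
$$\mathbb E t_*\le m^\gamma e^{\Delta^2/(4m)}\Big(\sqrt2\,e^{\kappa^2}+\sum_{j=1}^{m-1}j^{-\gamma}\Big).$$
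For $\kappa\le1$, take $m\in[\Delta^2,3\Delta^2]$. The sum is at most $m^{1-\gamma}/(1-\gamma)$ if $\kappa<1$, and at most $1+\log m$ if $\kappa=1$. For $\kappa>1$, take $m\in[\Lambda^2,3\Lambda^2]$. The sum is then at most $\gamma/(\gamma-1)$, and $\sqrt3\,e^{5/4}<7$. In each case we conclude from $\mathrm{TV}(x_T,x_T')\le\mathbb P[t_*>T]\le\mathbb Et_*/T$. ∎

### 3.3 Upper Bounds on Arbitrary Domains

Replacing one example in a batch of size $B$ changes the normalized gradient by at most $2\mu$, where $\mu=\kappa/B$.

**Theorem 3.3.** *Let $\kappa<1$ and $\mu\le1$. Suppose two runs have the same starting point and the same losses, except at one step where their gradients differ by at most $2\mu$. After $T\ge1$ further steps, their total variation distance is $O(\mu\,T^{-(1-\kappa^2)/2})$.*

*Proof.* Apply the reflection coupling at the exceptional step, and restart the clock after it. The density formula in Section 2 gives $\mathbb E[(1+z_0^2)\mathbf 1_{z_0>0}]=O(\mu)$.

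Condition on the states at time $0$, and let $E=\mathbb E\min\{t_*,T\}$. Before $t_*$, each step increases $z_t^2$ by at most $1+\kappa^2\le 2$ in expectation. Hence $\mathbb Ez_t^2\le z_0^2+2E$ for $t\le T$. Moreover,
$$F_n(0)-F_n(z_0)\le\frac{z_0^2}2\sum_{j\ge0}(j+\tfrac12)^{-\gamma-1}=O(z_0^2).$$
Take $n=4T$. For all $z$ we have $1\le\sqrt e\,(n+\frac12)^\gamma H_{n+1/2}(z)+z^2/n$. Summing over $t<\min\{t_*,T\}$ and applying Lemma 3.1,
$$E\le O\big(T^\gamma(1+z_0^2)\big)+(z_0^2+2E)/4.$$
Thus $\mathbb P[t_*>T]\le E/T=O\big(T^{\gamma-1}(1+z_0^2)\big)$, and this probability is zero if $z_0=0$. Averaging over the states at time $0$ completes the proof. ∎

## 4 Lower Bounds on the Forgetting Time

**Theorem 4.1.** *For every $\varepsilon\in(0,1/2)$ there is $K$ such that the following holds whenever $\kappa,\Lambda\ge K$. There are convex $\kappa$-Lipschitz losses $f_1,f_2,\ldots$ in dimension $d=O_\varepsilon(\log\Lambda)$ with this property.*

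*Let $\mathcal X$ be $\mathbb R^d$ or the centered ball of diameter $\Delta$, and let $\mu\in(0,1]$. Start two runs $x^\pm$ at the origin, with $f_0^\pm(x)$ equal to $\mp\mu$ times the first coordinate of $x$. Then*
$$\mathrm{TV}(x^+_{T+1},x^-_{T+1})\ge(1-\varepsilon)\,\mathrm{TV}(x_1^+,x_1^-)\qquad\text{for all }1\le T\le\Lambda^{(1-\varepsilon)\kappa^2}.$$
*In particular, $\tau\ge\Lambda^{(1-\varepsilon)\kappa^2}$.*

On $\mathbb R^d$ the parameter $\Lambda$ is free, so the conclusion applies to every horizon $T$ with $\kappa$ held fixed.

It suffices to take $\varepsilon\le1/100$ and prove the theorem with $40\varepsilon$ in place of $\varepsilon$. In this section, $c,C>0$ depend only on $\varepsilon$ and may change between occurrences, and $\kappa,\Lambda$ are sufficiently large in terms of $\varepsilon$. Set
$$n_0=\lceil14/\varepsilon\rceil,\qquad \delta=1/(2n_0^3).$$

### 4.1 Rotations and Cooling

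A *program* is a fixed sequence of steps of the form (3), interleaved with orthogonal maps that take no time. Every program can be realized without these maps. If $O$ is the product of the maps applied so far, replace the next loss $f$ by $f\circ O$. The noise and the domain are rotation invariant, so the new iterate is distributed as $O^{\top}$ times the state of the program.

We therefore construct a program. We analyze it without projection and check at the end that it stays inside the ball.

For a compact convex set $\mathcal C\subset\mathbb R^2$, define the convex $\kappa$-Lipschitz loss
$$h_{\mathcal C}(x)=\int_0^{\mathrm{dist}(x,\mathcal C)}\min\{r,\kappa\}\,dr.$$
A gradient step moves $x$ toward its projection on $\mathcal C$ by $\min\{\mathrm{dist}(x,\mathcal C),\kappa\}$.

**Lemma 4.2** (Cooling). *Let $r,\kappa\ge16$. Starting within distance $n\kappa/2$ of $\mathcal C$, a run of $n\geq1$ steps on $h_{\mathcal C}$ ends at distance more than $r$ with probability at most $2\exp(-r\min\{r,\kappa\}/6)$.*

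*Proof.* The distances satisfy $r_{t+1}\le(r_t-\kappa)_++\|\xi_t\|$. Unrolling gives
$$r_n\le\max_{1\le j\le n}\Big\{\sum_{t=n-j}^{n-1}\|\xi_t\|-(j-1)\kappa/2\Big\}.$$
For $\lambda=\min\{r,\kappa\}/4\ge4$, Gaussian concentration gives $\mathbb Ee^{\lambda\|\xi_t\|}\le e^{2\lambda+\lambda^2/2}\le e^{\lambda^2}$. The $j$-th term thus exceeds $r$ with probability at most $\exp(-3\lambda r/4-(j-1)\lambda\kappa/4)$. Sum over $j$. ∎

### 4.2 Amplifying a Sign

The next lemma is a noise-tolerant form of the $\eta L\sqrt N$ instability of Bassily et al. (2020), with nearly the optimal constant.

**Lemma 4.3** (Amplifier). *Let $N\ge n_0^6$ be an integer and $R=\kappa\sqrt N$. There is a program on $\mathbb R^2$ with $N+\lceil\varepsilon N\rceil$ steps that has the following property. If $b\in\{\pm1\}$ and the input $(a,y)$ satisfies $ba\ge\delta R$ and $\|(a,y)\|\le R$, then the output $x$ satisfies*
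$$\mathbb P\big[\|x/R-(b,0)\|>5\varepsilon+r\big]\le e^{-c\kappa^2r^2}\qquad(r\ge0).$$

*Proof.* All losses will be even, so assume $b=1$. Set
$$r_0=\delta R\ge\kappa/2,\quad \rho=\varepsilon\kappa,\quad \nu=\kappa-2\rho,\quad \theta=2\kappa/r_0,\quad A=\frac{\rho}{2\theta}=\frac{\varepsilon\delta R}4\ge\frac\rho8.$$
Call an event *likely* if it fails with probability at most $Ce^{-c\kappa^2}$. By the maximal inequality, it is likely that all interval sums of $N$ independent standard Gaussians are at most $A/4$ in absolute value.

*Calibration.* Run $\lceil\varepsilon N\rceil$ steps on $h_{\mathcal C}$ with $\mathcal C=[-r_0,r_0]\times\{0\}$. By Lemma 4.2, the final distance to $\mathcal C$ is likely at most $\rho/32$. A gradient step never takes $a$ below $\min\{a,r_0\}$, so the final $a$ is likely at least $r_0-A/4$. Thus it is likely that $|a-r_0|\le A/4$ and $|y|\le\rho/32$.

Define $a_t=\sqrt{r_0^2-\rho^2+t(\nu^2-\rho^2)}$, and rotate $(r_0,0)$ to $(a_0,\rho)$. From now on write the state as $(a_t+u_t,\rho+v_t)$. The sine of the rotation angle is at most $\theta$, so it is likely that $|u_0|\le A/2$ and $|v_0|<\rho$. Assume this.

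*Growth.* For $t=0,\ldots,N-1$, take a step on the convex loss $h(y)$ with
$$h'(y)=\operatorname{sign}(y)\min\{\kappa,\nu+|y|\},$$
and then rotate $(a_t,-\nu)$ to $(a_{t+1},\rho)$. These two vectors have equal norms. The angle satisfies $0\le\theta_t\le(\nu+\rho)/a_0\le\theta$, and $\cos\theta_t>0$ because $a_ta_{t+1}>\nu\rho$.

With $\psi_t=\rho+v_t-h'(\rho+v_t)+\nu$, we obtain
$$u_{t+1}=u_t\cos\theta_t-\psi_t\sin\theta_t+g_t,\qquad v_{t+1}=u_t\sin\theta_t+\psi_t\cos\theta_t+g_t',\tag{5}$$
where $g_t,g_t'$ are independent standard Gaussians. The definition of $h$ gives
$$\psi_t=(v_t-\rho)_+\ \text{ if }v_t>-\rho,\qquad v_t+\rho\le\psi_t\le2\kappa\ \text{ otherwise}.\tag{6}$$

Let $Q_t=|\psi_t|+3\kappa\mathbf 1_{\psi_t<0}$, so that $Q_0=0$. We claim that $|u_t|\le A$ implies
$$Q_{t+1}\le(Q_t-\rho/4)_++\zeta_t,\qquad \zeta_t=(|g_t'|+3\kappa)\mathbf 1_{|g_t'|>\rho/4}.\tag{7}$$
Indeed, $|u_t\sin\theta_t|\le\rho/2$, and there are three cases.

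- If $|g_t'|\le\rho/4$ and $\psi_t\ge0$, then $-3\rho/4\le v_{t+1}\le\psi_t+3\rho/4$. Hence $0\le\psi_{t+1}\le(\psi_t-\rho/4)_+$.
- If $|g_t'|\le\rho/4$ and $\psi_t<0$, then $\psi_t-3\rho/4\le v_{t+1}\le3\rho/4$. Hence either $0\le\psi_{t+1}\le2\kappa$ or $\psi_t+\rho/4\le\psi_{t+1}<0$.
- If $|g_t'|>\rho/4$, then by (6) either $0\le\psi_{t+1}\le2\kappa$ or $|\psi_{t+1}|\le|\psi_t|+|g_t'|-\rho/2$.

Each case gives (7).

Let $\bar Q_t$ solve (7) with equality, starting from $0$. The function $\Phi(q)=q^2+\rho q/4$ satisfies $\Phi((q-\rho/4)_+)\le\Phi(q)-\rho q/4$ for $q\ge0$. Therefore
$$\mathbb E\Phi(\bar Q_{t+1})\le\mathbb E\Phi(\bar Q_t)-(\rho/4-2\mathbb E\zeta_t)\,\mathbb E\bar Q_t+\mathbb E\Phi(\zeta_t).$$
Since $\mathbb E\zeta_t$ and $\mathbb E\Phi(\zeta_t)$ are at most $Ce^{-c\kappa^2}$, summing shows that $\mathbb E\bar Q_{N-1}^2$ and $\sum_{t<N}\mathbb E\bar Q_t$ are at most $CNe^{-c\kappa^2}$. By Markov's inequality, it is likely that $\bar Q_{N-1}\le A$ and $\theta\sum_{t<N}\bar Q_t\le A/4$.

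Now unroll the first recursion in (5). The $g_t$ appear with monotone weights in $[0,1]$. By summation by parts, their contribution is bounded by their largest interval sum, and so is likely at most $A/4$ at all times. Induction gives $|\psi_t|\le\bar Q_t$ and $|u_t|\le A/2+A/4+A/4=A$ for all $t\le N$.

Applying (5) to the last step, it is likely that $\|(u_N,v_N)\|\le3A\le\varepsilon R$. Also $1-3\varepsilon\le a_N/R\le1$ and $\rho\le\varepsilon R$. Hence $\|x/R-(1,0)\|\le5\varepsilon$ is likely. After decreasing $c$, this proves the lemma for $r\le6$.

*Large deviations.* Every loss used is minimized at $0$, so a gradient step increases the squared norm by at most $\kappa^2$. In the plane,
$$\mathbb Ee^{\|x+\xi\|^2/(2s)}=\tfrac s{s-1}\,e^{\|x\|^2/(2(s-1))}\qquad(s>1).$$
Apply this backwards through all $n\in[N,2N]$ steps, starting from $s=2n$. The output satisfies $\mathbb Ee^{\|x\|^2/(4n)}\le2e^{\kappa^2}$. Thus $\mathbb P[\|x\|>(r-1)R]\le2\exp(\kappa^2-(r-1)^2\kappa^2/8)$, which covers $r>6$. ∎

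### 4.3 Compressing the Memory

Giving each copy its own coordinate would let too much noise accumulate. We store only a low-dimensional projection of the list of copies. Let
$$J=\lfloor(2-\varepsilon)\varepsilon^{-1}\log\Lambda\rfloor,\qquad M=e^{\varepsilon J}\le\Lambda^{2-\varepsilon}.$$
We work in $\ell_2(\{0,1,\ldots\})$, with basis $(e_s)$ and shift $Se_s=e_{s+1}$. For $1\le j\le J$, let $\lambda_j=e^{-\varepsilon j}$ and $p_j=(\lambda_j(1-\lambda_j)^s)_{s\ge0}$. Define
$$V_i=\operatorname{span}\big(\{p_1,\ldots,p_J\}\cup\{e_s:s<\min\{i,J\}\}\big).$$
Then $\dim V_i=J+\min\{i,J\}$ and $S^*V_{i+1}\subseteq V_i$. Comparing dimensions, for some unit vector $q$ we have the orthogonal decompositions
$$\mathbb Re_0\oplus SV_i=\begin{cases}V_{i+1}&i<J,\\ V_J\oplus\mathbb Rq&i\ge J.\end{cases}\tag{8}$$
Finally, put $\omega(\phi)=\sum_s(s+1)\phi_s^2=\sum_{n\ge0}\|(S^*)^n\phi\|^2$.

**Lemma 4.4.**

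*(a) $\omega(q)\le2J+1$, and $\omega(\phi)\le16J^2M$ for every unit vector $\phi\in V_J$.*

*(b) $\|\phi\|_1\le2\sqrt{J\omega(\phi)}$ for every $\phi\in V_J\oplus\mathbb Rq$.*

*(c) Let $k=(p_1+\cdots+p_j)/j$ and $\ell=\varepsilon j$. Then $k$ is a nonincreasing probability vector with mean at most $e^\ell-1$, and*
$$\|k\|^2\le C/\ell^2,\qquad \omega(k)\le(1+3\varepsilon)/\ell+C/\ell^2.$$

*Proof.* (a) Let $U$ be the restriction of $S^*$ to $V_J$. It is a contraction whose $2J$ eigenvalues $\varrho_l$ lie in $[0,1-1/M]$.

Let $q'=S^*q\in V_J$. By (8), $Sv=U^*v+\langle q',v\rangle q$ for $v\in V_J$, so $q'q'^{\top}=I-UU^*$. Hence $\|U^nq'\|^2=\|U^n\|_F^2-\|U^{n+1}\|_F^2$. Summing gives $\omega(q)\le1+2J$.

For complex $|z|=1$, the matrix $X=(I-zU)^{-1}$ satisfies $X+X^*\succeq0$. In an orthonormal basis that makes $U$ triangular, this forces $|X_{ll'}|^2\le4|X_{ll}||X_{l'l'}|$. Therefore $\|X\|_F^2\le8J\sum_l|1-z\varrho_l|^{-2}$. Averaging over $z$ and using Parseval's identity,
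$$\sum_{n\ge0}\|U^n\|_F^2\le8J\sum_l\frac1{1-\varrho_l^2}\le16J^2M.$$
This bounds $\omega(\phi)$.

(b) Since $\|U^n\|$ is nonincreasing, the last display gives $\|U^n\|\le1/2$ for $n=\lceil64J^2M\rceil$. By Cauchy–Schwarz,
$$\sum_{s<n}|\phi_s|\le\sqrt{\omega(\phi)\log(en)},\qquad \sum_{s\ge n}|\phi_s|\le\sqrt n\sum_{l\ge1}\|(S^*)^{ln}\phi\|\le2\sqrt{\omega(\phi)}.$$
For large $J$ we have $\log(en)\le J$, and the claim follows.

(c) The statements about monotonicity and the mean hold for each of $p_1,\ldots,p_j$. Next, $\langle p_l,p_{l'}\rangle\le\min\{\lambda_l,\lambda_{l'}\}$, and these minima sum to at most $C$. Finally,
$$j^2\omega(k)=\sum_{l,l'\le j}\frac{\lambda_l\lambda_{l'}}{(\lambda_l+\lambda_{l'}-\lambda_l\lambda_{l'})^2}.$$
At most $C$ terms have $\min\{\lambda_l,\lambda_{l'}\}>\varepsilon$, and each is at most $1$. Every other term is at most $(1-\varepsilon)^{-2}/(4\cosh^2(\varepsilon(l-l')/2))$. Comparison with an integral gives $\sum_{n\in\mathbb Z}1/(4\cosh^2(\varepsilon n/2))\le1/\varepsilon+1/4$, which completes the proof. ∎

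### 4.4 Proof of Theorem 4.1

**The program.** It runs in rounds $i=0,1,\ldots$, with parameters
$$n_i=n_0+\min\{i,J\},\qquad N_i=n_i^6,\qquad R_i=\kappa n_i^3.$$
In round $i$, the state consists of a workspace $(a,y)\in\mathbb R^2$, a memory $m\in V_i$, and $(J-i)_+$ spare coordinates. The dimension is always $2J+2$. The losses depend only on the workspace.

For $i\ge1$, define
$$J_i=\max\big\{1,\min\{J,\lfloor\varepsilon^{-1}\log(\varepsilon i)\rfloor\}\big\},\qquad k^i=(p_1+\cdots+p_{J_i})/J_i.$$
By Lemma 4.4(c), the mean of $k^i$ is at most $2\varepsilon i$. Round $i\ge1$ has four parts.

1. **Cool.** Take $\lceil\varepsilon N_i\rceil$ steps on $h_{\{0\}}(a,y)$.
2. **Read.** Rotate the plane spanned by the $a$-axis and $k^i$ through the angle $\vartheta=\arcsin(\varepsilon\|k^i\|)$. Explicitly,
$$(a,m)\mapsto\big(a\cos\vartheta+\varepsilon\langle k^i,m\rangle,\ m-\chi_ik^i\big),\qquad \chi_i=\varepsilon a+\frac{\varepsilon^2\langle k^i,m\rangle}{1+\cos\vartheta}.$$
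3. **Amplify.** Apply Lemma 4.3 to the workspace with $N=N_i$.
4. **Store.** Form $ae_0+Sm$. If $i<J$, this is the new memory, and a spare coordinate becomes the new $a$. If $i\ge J$, write it as $m'+a'q$ with $m'\in V_J$, and continue with $(a',m')$. By (8), this map is orthogonal.

Round $0$ begins with the step on $f_0^\pm$, where $a$ is the first coordinate. It then takes one step on $\kappa|a|$, negates $a$, and performs parts 3 and 4. Round $i$ always has at most $(1+3\varepsilon)N_i$ steps.

Let $a^\circ\sim\mathcal N(\pm\mu,1)$ be the value of $a$ after the first step. Condition on $a^\circ$, suppose that $0<|a^\circ|\le\kappa/4$, and put $b=\operatorname{sign}(a^\circ)$. Fix $1\le T\le\Lambda^{(1-40\varepsilon)\kappa^2}$. We show that, with probability at least $1-\varepsilon$, the value $\langle k^T,m\rangle$ read in round $T$ has sign $b$ and the state never leaves the ball until then.

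**An uncompressed description.** Introduce an infinite tape $\tilde m$, initially zero. Each step adds independent standard Gaussians to its cells. A read subtracts $\chi_ik^i$, and a store replaces $\tilde m$ by $ae_0+S\tilde m$.

Realize the noise in the memory as the projection of the tape noise onto $V_i$. This is well defined because elements of $V_i$ decay geometrically. By (8) and induction, $\langle\phi,m\rangle=\langle\phi,\tilde m\rangle$ for all $\phi\in V_i$. After a store in round $i\ge J$, the new $a$ equals $\langle q,\tilde m\rangle$.

The tape is the sum of the stored values, the corrections made by reads, and a Gaussian part $G$ with independent centered entries. Throughout round $i$, cell $s$ has received noise for at most $s+1$ rounds. Hence
$$\operatorname{Var}\langle\phi,G\rangle\le(1+3\varepsilon)N_i\,\omega(\phi).\tag{9}$$

**Bad events.** If the hypothesis of Lemma 4.3 holds in round $i$ and the amplifier outputs $x$, set $W_i=(\|x/R_i-(b,0)\|-5\varepsilon)_+$. Otherwise set $W_i=0$. In round $0$ the hypothesis holds except with probability $Ce^{-c\kappa^2}$, because $\delta R_0=\kappa/2$.

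We exclude that failure, along with the following events in rounds $i\le T$. Only (B2) and (B3) apply to round $0$.

- **(B1)** Cooling starts at norm at most $\varepsilon\kappa N_i/2$ and ends at norm above $\varepsilon^2R_i/2$.
- **(B2)** $W_i>n_i/2$.
- **(B3)** The Gaussian part of the new $a$ after the store exceeds $\kappa n_i$ standard deviations in absolute value. This part is a spare coordinate or $\langle q,G\rangle$.
- **(B4)** $\sum_{s<i}k^i_sW_{i-1-s}>\varepsilon$.
- **(B5)** $|\langle k^i,G\rangle|>(1-15\varepsilon)R_i$ at the read.

By Lemmas 4.2 and 4.3 and the Gaussian tail bound, (B1)–(B3) have probability at most $Ce^{-c\kappa^2n_i^2}$. Their total probability is at most
$$C\sum_{n\ge n_0}e^{-c\kappa^2n^2}+CTe^{-c\kappa^2J^2}.$$
Since $\log T\le\kappa^2J$, this tends to zero as $\kappa,\Lambda\to\infty$.

Lemma 4.3 implies $\mathbb E[e^{\lambda W_l}\mid\text{past}]\le\exp(C\lambda/\kappa+C\lambda^2/\kappa^2)$ for $\lambda\ge0$. A Chernoff bound therefore gives (B4) probability at most $\exp(-c\kappa^2/\|k^i\|^2)$. By (9), (B5) has probability at most
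$$2\exp\Big(-\frac{(1-15\varepsilon)^2\kappa^2}{2(1+3\varepsilon)\,\omega(k^i)}\Big).$$
By Lemma 4.4(c), these two bounds sum to at most $3e^{-c\kappa^2J_i}$. At most $2e^{\varepsilon j}/\varepsilon$ rounds have $J_i=j<J$. The total contribution of rounds with $J_i<J$ thus tends to zero as $\kappa\to\infty$.

When $J_i=J$ and $J$ is large, Lemma 4.4(c) gives $\omega(k^i)\le(1+4\varepsilon)/\log M$. The two bounds then sum to at most
$$3M^{-(1-37\varepsilon)\kappa^2/2}\le3\Lambda^{-(1-38\varepsilon)\kappa^2}.$$
Such rounds contribute at most $3\Lambda^{-2\varepsilon\kappa^2}$. Altogether, the bad events have probability at most $\varepsilon/2$.

**The bit is retained.** Suppose no bad event occurs. We prove by induction that in each round $1\le i\le T$:

(i) cooling starts at norm at most $\varepsilon\kappa N_i/2$;

(ii) $\varepsilon R_i\le b\langle k^i,m\rangle\le2R_i$ just before the read;

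(iii) $|\chi_i|\le\varepsilon R_i$, and the hypothesis of Lemma 4.3 holds.

Assume these for earlier rounds, and assume (i) for round $i$. Set $R_l=0$ for $l<0$. For every $s\ge0$,
$$1\ge R_{i-1-s}/R_i\ge1-3/n_0-3s/i.$$
The average of this ratio under $k^i$ therefore lies in $[1-7\varepsilon,1]$. As (B4) does not occur, the stored values contribute between $1-13\varepsilon$ and $1+6\varepsilon$ to $b\langle k^i,m\rangle/R_i$.

Since $k^i$ is nonincreasing and each $k^l$ is a probability vector, earlier reads contribute at most
$$\varepsilon\sum_{1\le l<i}\langle k^i,S^{i-l}k^l\rangle\le\varepsilon\sum_{1\le l<i}k^i_{i-l}\le\varepsilon$$
in absolute value. The Gaussian part contributes at most $1-15\varepsilon$ in absolute value. This proves (ii).

By (i) and the absence of (B1), the workspace has norm at most $\varepsilon^2R_i/2$ before the read. The formula for the read then gives $|\chi_i|\le\varepsilon R_i$. It also shows that afterwards $ba\ge\varepsilon^2R_i/2\ge\delta R_i$ and $\|(a,y)\|\le R_i$. This proves (iii).

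It remains to prove (i) for round $i+1$, including the case $i=0$. As (B2) does not occur, $|y|\le n_iR_i$ after round $i$. If $i<J$, the new $a$ is a spare coordinate of variance at most $2n_iN_i$, so $|a|\le2n_i^{3/2}R_i$.

For $i\ge J$, write $n=n_J$ and $R=R_J$. A cell occupies a different position at each read, and $k^l\le\sum_jp_j$ entrywise. Its total correction is thus at most $\varepsilon JR$, and its non-Gaussian part is at most $(2+n/2+\varepsilon J)R\le nR$ in absolute value. By Lemma 4.4(b) and (9), whenever $\phi\in V_J\oplus\mathbb Rq$ and $\langle\phi,G\rangle$ is within $\kappa n$ standard deviations of zero,
$$|\langle\phi,\tilde m\rangle|\le4n^{3/2}R\sqrt{\omega(\phi)}.\tag{10}$$
Taking $\phi=q$ and using Lemma 4.4(a) gives $|a|\le6n^2R$.

In both cases the workspace has norm at most $7n_i^2R_i\le\varepsilon\kappa N_{i+1}/2$. This completes the induction.

**The ball is never left.** Keep $n=n_J$. Bound (10) also holds in the rounds before $J$. At each step, consider the workspace noise coordinates, the spare coordinates, and the variables $\langle\phi,G\rangle$ for $\phi$ in an orthonormal basis of $V_i$. There are $Tn^{O(1)}$ such Gaussians in total. With probability at least $1-\varepsilon/2$, all are within $\kappa n$ standard deviations of zero.

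In that case, (10) and Lemma 4.4(a) bound the memory by $\kappa n^{O(1)}\sqrt M$. The spare coordinates are at most $\kappa n^{O(1)}$. So is the workspace, which moves by $O(\kappa n)$ per step and was bounded above after each read and store. Since $n=O_\varepsilon(\log\Lambda)$, the whole state has norm at most
$$\kappa n^{O(1)}\Lambda^{1-\varepsilon/2}\le\Delta/2.$$
Hence projection onto the ball is never active.

**Distinguishing the runs.** Let $\Psi(a)$ be the probability that the read in round $T$ is positive, given $a^\circ=a$. This function is the same for both runs. We have shown that $\Psi(a)-\Psi(-a)\ge1-2\varepsilon$ for $0<a\le\kappa/4$.

Put $\pi(a)=\varphi(a-\mu)-\varphi(a+\mu)$ and $I=\int_0^\infty\pi(a)\,da$. Then $I\ge\mathrm{TV}(x_1^+,x_1^-)$ and $I\ge2\mu\varphi(1)$. The sign of the read distinguishes the runs with advantage
$$\int_0^\infty(\Psi(a)-\Psi(-a))\,\pi(a)\,da\ge(1-2\varepsilon)I-4\mu\,\varphi(\kappa/4-1)\ge(1-3\varepsilon)I.$$
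The read occurs after at least $T+1$ steps, and total variation cannot increase after the first step. This proves the stated inequality. The bound on $\tau$ follows from the contraction property in Section 2. ∎

## 5 Implications of Our Bounds

### 5.1 Convergent Privacy Loss

An algorithm $\mathcal A$ is $(\alpha,\beta)$-differentially private if $\mathbb P[\mathcal A(Z)\in\mathcal O]\le e^\alpha\,\mathbb P[\mathcal A(Z')\in\mathcal O]+\beta$ for all events $\mathcal O$ and all datasets $Z,Z'$ that differ in one example.

**Corollary 5.1.** *Run (1) with full batches on $n$ convex $L$-Lipschitz losses, and let $\beta\le1/2$. After any number of steps, the last iterate is $(\alpha,\beta)$-differentially private with*
$$\alpha=O\big(\kappa\sqrt\tau\,\log(1/\beta)/n\big),$$
*provided this bound is at most $1$. If $\sigma\ge2L$ and $\Delta\ge1$, then $\alpha=O\big(LD\log(1/\beta)/(n\eta\sigma^2)\big)$.*

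*Proof.* Let $m=\tau\lceil\log_2(5/\beta)\rceil$. Each normalized step is a unit-variance Gaussian mechanism of sensitivity $2\kappa/n$. By Bun and Steinke (2016), a composition of at most $m$ such steps is $(r+2\sqrt{r\log(5/\beta)},\,\beta/5)$-private, where $r=2m\kappa^2/n^2$.

In a longer run, replacing the iterate $m$ steps before the end by a fixed point changes the output law by at most $\beta/5$ in total variation. The longer run is therefore private with the same $\alpha$ and additive term $(2+e^\alpha)\beta/5\le\beta$. The last claim follows from Theorem 3.2. ∎

### 5.2 Mixing of the Langevin Algorithm

The projected Langevin algorithm is (1) with a fixed potential and $\sigma^2=2/\eta$, so $\kappa^2=\eta L^2/2$. Contraction in total variation gives a unique stationary law, and Theorem 3.2 yields the following.

**Corollary 5.2.** *If $\eta<2/L^2$ and $\eta\le D^2/2$, the algorithm is within total variation $\beta\le1/2$ of its stationary law after*
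$$O\Big(\frac{D^2\log(1/\beta)}{\eta\,(2-\eta L^2)}\Big)$$
*steps, from any starting point.*

Bravo et al. (2025) obtain the order $D^2/\eta$ under a step-size restriction that tightens as the diameter grows. Our restriction does not involve this loss, and its order $1/L^2$ is necessary for a bound $O(D^2/\eta)$ with an absolute constant.

To see this, use normalized units and take $f'(y)=\operatorname{sign}(y)\min\{\kappa,\kappa/3+|y|\}$ on $[-\kappa,\kappa]$. Runs started at $\pm\kappa/3$ alternate signs in opposite phases as long as every $|\xi_t|<\kappa/3$. Their total variation after $T$ steps is thus at least $1-4Te^{-\kappa^2/18}$, although $\Delta^2$ is only $4\kappa^2$.

### 5.3 The Harmonic Term Is Necessary

Let $\mathcal K_T$ be the supremum of $\mathrm{KL}(x_T\|x_T')$ over the instances in the definition of $\tau$. The Bretagnolle–Huber inequality $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$ and contraction give
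$$\tau\le3Te^{\mathcal K_T}.$$
Taking $T=\lceil\Delta^2\rceil$ in (2) gives the second column of Table 1.

Conversely, for large $\kappa$ and $\Lambda\ge\kappa$, Theorem 4.1 forces $\mathcal K_T=\Omega(\kappa^2\log T)$ at this same $T$. The first term of (2) is then at most $1/2$, so in this regime its harmonic term is tight up to a constant factor.

## 6 Discussion and Open Problems

Amplification by iteration survives the loss of smoothness when the noise level exceeds the Lipschitz constant, and it fails when the noise level is smaller by a large enough constant factor. We have not located the transition exactly. Our bounds place it between $\kappa=1$ and an absolute constant.

The proof of Theorem 4.1 relies on rotating the loss from step to step. It remains open whether the time $\Lambda^{(1-o(1))\kappa^2}$ can be attained by one fixed potential, or by batches sampled independently from a fixed dataset. For those settings, Section 5.2 gives only the lower bound $e^{\Omega(\kappa^2)}$.
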